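# Which Penalties Can Be Distributed in One Round? Optimal Feature Summaries for All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** LOCO solves ridge regression with the features spread over workers that exchange a single short message. We determine which other penalties allow this, and at what cost, among all norms invariant under permutations and sign changes. The cost is governed by an explicit quantity computed from the values of the penalty on 0/1 vectors. One summary of raw features, built without knowledge of the response, the loss or the penalty, yields $(1+\varepsilon)$-optimal coefficients in the original space. For every penalty, the number of raw features it needs is optimal up to a polylogarithmic change in the sample size, and every one-round protocol needs as many bits. In dual form, this extends the sampling theorem of Bourgain, Lindenstrauss and Milman from $\ell_q$ to all symmetric norms, with one sample serving all of them.

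## 1 Introduction

When a design matrix has too many columns for one machine, or its columns have different owners, a regression must be fitted by workers that each see only some of the features. Synchronization is then a dominant cost. Heinze et al. (2014) showed that ridge regression needs a single exchange. In their algorithm LOCO, each worker publishes a random projection of its features and then computes its own coefficients. They expected the principle to extend to other estimators, and asked how it relates to lower bounds on communication.

This leaves two questions: (1) for which penalties does one short message suffice, and (2) how short can it be? Random projections suit the ridge penalty because it is invariant under rotations. Importance sampling handles $\ell_q$ penalties because their powers are sums over coordinates. A general penalty has neither property.

We answer both questions for all norms that ignore the order and the signs of the coefficients. This class contains ridge, bridge, the Lasso, SLOPE, the elastic net written as a norm, and all Orlicz and ordered weighted $\ell_1$ norms. The boundary does not follow smoothness or separability. For example, with $n$ samples and $p$ features, the ordered weighted $\ell_1$ penalty with weights $j^{-1/2}$ needs about $n$ features per message, like ridge. With the usual SLOPE weights it needs order $p$.

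**Outline and Contribution.** In §2 we review earlier work and in §3 we fix the model. In §4 we give the algorithm. In §5 we state the upper and lower bounds. We also show that if one round with polynomial-size messages is impossible for a penalty, then so are polylogarithmically many rounds. The main tool is a summary that preserves the empirical distribution of $|x_j^\top u|$ over the features $x_j$, for every direction $u$. In §6 we evaluate the bounds for standard penalties. The proofs are in the Supplementary Information.

## 2 Related work

**Feature-distributed methods.** DUAL-LOCO (Heinze et al., 2016) extends LOCO to smooth losses and keeps the $\ell_2$ penalty. Methods for sparse penalties iterate (Bellet et al., 2015; Huang and Tsay, 2023) or make assumptions on the design (Wang et al., 2016). Vempala et al. (2020) and Ghadiri et al. (2024) study $\ell_q$ regression with distributed samples, which is dual to our problem for $\ell_q$ penalties.

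**Sampling of subspaces.** The $\ell_q$ norm on an $n$-dimensional subspace is preserved by about $n^{\max(1,q/2)}$ weighted coordinates (Bourgain et al., 1989; Talagrand, 1990; Cohen and Peng, 2015). For $\ell_q$ alone, these results have better logarithmic factors and better dependence on $\varepsilon$ than ours. Li et al. (2021) prove corresponding lower bounds in bits, and our one-round lower bounds develop their use of nearly orthogonal vectors.

For losses with growth of degree $q$, Musco et al. (2022) use about $n^{1+\max(1,q/2)}$ coordinates. Jambulapati et al. (2024) reach nearly linear size under at most quadratic growth and a lower growth condition.

**Symmetric norms.** The closest result is that of Song et al. (2019). They obtain a factor $1+\varepsilon$ for a class of Orlicz norms, but their approximation factor for general symmetric norms is at least $\sqrt n$. Błasiok et al. (2017) characterize the space needed to estimate a symmetric norm of a single vector in a stream. To our knowledge, no such characterization was known for subspaces.

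**Tools.** Setting aside several spanners and subsampling the rest is an idea from graph sparsification (Koutis and Xu, 2016). We use volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). Our counting lemma is a robust relative of the codeword counting bound of Khanna et al. (2024). It combines a split into heavy and light coordinates, as in Clarkson et al. (2019), with the covering argument of Zhang (2002). Measuring a symmetric norm through dilations goes back to Boyd (1969).

## 3 Problem Setting and Notation

The design $X\in\mathbb R^{n\times p}$ is arbitrary, with $n\le p$ and $p\ge4$. It is split by columns into blocks $X_1,\dots,X_K$ of size $\tau=p/K$, and worker $k$ holds $X_k$. The task is

$$\min_{\beta\in\mathbb R^p}\ \mathcal L(\beta):=F(X\beta)+\Omega(\beta).\tag{1}$$

The loss $F:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and need not be convex. A *squared error loss* is $F(\mu)=w\|Y-\mu\|_2^2$ with $w>0$. All workers know $F$ and $\Omega$. We write $L=\lceil\log_2p\rceil$, and $c,C$ denote positive absolute constants.

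**Symmetric penalties.** The penalty $\Omega$ is a norm invariant under permutations and sign changes. Its dual norm $\Omega_*$ is also symmetric. Both are nondecreasing in the absolute value of each coordinate. Shorter vectors are padded with zeros. If $\mathbf 1_m$ has $m$ ones, put

$$\varphi(m)=\Omega_*(\mathbf 1_m)=m/\Omega(\mathbf 1_m),\qquad \varphi(0)=0 .$$

Then $\varphi(m)$ is nondecreasing and $\varphi(m)/m$ is nonincreasing.

**Protocols.** In each round all workers simultaneously publish a message. At the end, worker $k$ outputs its own coefficients $\hat\beta_k$. Shared randomness and unlimited local computation are allowed. A protocol is *$\alpha$-accurate* if, for every $X$, it achieves $\mathcal L(\hat\beta)\le\alpha\min\mathcal L$ with probability at least $2/3$.

**Counts and profiles.** For vectors $z,\beta$ and real $t,v\ge0$, let

$$N_z(t)=\#\{j:|z_j|>t\},\qquad P_\beta(v)=\max\Big\{\sum_j w_j|\beta_j| : 0\le w_j\le1,\ \sum_jw_j\le v\Big\}.$$

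For integer $v$, $P_\beta(v)$ is the sum of the $v$ largest absolute entries. A *profile* is a concave nondecreasing function on $[0,\infty)$ that vanishes at $0$. Each $P_\beta$ is a profile.

## 4 Algorithm

> **Algorithm 1**
>
> **Input:** blocks $X_k$, loss $F$, penalty $\Omega$, message size $\tau_{subs}$, accuracy $\varepsilon\in(0,1]$.
>
> Each worker $k$, in parallel:
> 1. Computes and publishes a summary $\tilde X_k$ of $X_k$.
> 2. Forms $\tilde X=[\tilde X_1,\dots,\tilde X_K]$ and finds a minimizer $\tilde\beta$ of $F(\tilde X\beta)+\Omega(\beta)$.
> 3. Lifts $\tilde\beta_k$ to a vector $\hat\beta_k$ with $X_k\hat\beta_k=\tilde X_k\tilde\beta_k$.
>
> **Output:** $\hat\beta=(\hat\beta_1,\dots,\hat\beta_K)$.

**Input.** From the parameters we set

$$J=\Big\lfloor\frac{\tau_{subs}}{8nL}\Big\rfloor,\qquad \delta=\frac\varepsilon{10},\qquad \gamma=\frac{2^{11}L^4}{J\delta^3}.\tag{2}$$

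**Step 1.** A *spanner* of a family of columns is a subfamily $S$ of size at most $3n$ such that every other member equals $X_Sc$ for some $c$ with $\|c\|_2\le1$. Spanners always exist (Lemma 7). Let $A_0$ contain all columns of $X_k$. At level $i=0,1,\dots,L$:

- Remove $J$ spanners from $A_i$ in turn, each a spanner of the columns then remaining. If an odd number of columns is left, remove one more.
- Put $2^i$ copies of every removed column into $\tilde X_k$.
- Pair up the remaining set $G_i$ arbitrarily. Keep one column of each pair, by independent fair coins, to form $A_{i+1}$.

Since $|A_L|\le1$, nothing remains after level $L$. Total multiplicity is conserved. So $\tilde X_k$ has exactly $\tau$ columns, of which at most $(L+1)(3nJ+1)\le8nLJ\le\tau_{subs}$ are distinct.

**Step 2.** All workers break ties in the same way. Averaging the coefficients of identical columns preserves the fit and does not increase $\Omega$. This problem therefore has at most $K\tau_{subs}$ unknowns.

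**Step 3.** Let $l_0=\lceil\log_2\sqrt{6n}\,\rceil$ and $\theta_l=\gamma4^{1-l}$. For a profile $H$, define the profile

$$(TH)(v)=\sum_{l=1}^{l_0}2^lH(\theta_lv).$$

Start with $b=\tilde\beta_k$ and find $b',b''\in\mathbb R^\tau$ such that

$$\tilde X_kb=X_kb'+\tilde X_kb'',$$

$$P_{b'}(j)\le(1+\delta)^2P_b(j),\qquad P_{b''}(j)\le(1+\delta)^2(TP_b)(j)\qquad(1\le j\le\tau).\tag{3}$$

Repeat with $b''$ in place of $b$. The output $\hat\beta_k$ is the sum of all the vectors $b'$. Under the conditions of Theorem 1, these systems are feasible and the sum converges geometrically.

**Computational and communication costs.** Each worker sends at most $\tau_{subs}$ raw columns and their levels, once. Step 1 takes polynomial time, and each system in Step 3 is a linear program. Only Step 2 uses the loss or the penalty. The same messages thus serve all responses and regularization parameters.

## 5 Analysis

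The following quantity determines the message size.

**Definition 1.** Let $\nu\ge1$. A pair of integers $1\le s\le m\le p$ is *$\nu$-admissible* if $\varphi(m)^2\le\nu\,\varphi(s)^2$. Put

$$D(\nu;s,m)=\nu\,\frac{m\,\varphi(s)^2}{s\,\varphi(m)^2},\qquad D_\Omega(\nu)=\max_{(s,m)\ \nu\text{-admissible}}D(\nu;s,m).$$

The fraction equals $\Omega(\mathbf 1_m/\sqrt m)^2/\Omega(\mathbf 1_s/\sqrt s)^2$. It measures how much more the penalty charges a dense unit vector than a sparse one. For ridge it is one.

**Theorem 1.** *With probability at least $1-1/p$ over the coins in Step 1, the following holds simultaneously for every loss $F$ and every symmetric norm $\Omega$ with*

$$D_\Omega\big(CnL^9\varepsilon^{-5}\big)\le\tau_{subs}.$$

*Algorithm 1 returns $\hat\beta$ with $\mathcal L(\hat\beta)\le(1+\varepsilon)\min\mathcal L$. Moreover, with $\alpha=1+\varepsilon$,*

$$\alpha^{-1}\,\Omega_*(X^\top u)\le\Omega_*(\tilde X^\top u)\le\alpha\,\Omega_*(X^\top u)\qquad\text{for all }u\in\mathbb R^n.\tag{4}$$

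The bound involves neither the number of workers nor the conditioning of $X$. The protocol can also be made deterministic, because whether a worker's coins are good depends only on its own block.

The same proof gives the factor $(1+\varepsilon)^2$ for the objective $F(X\beta)+\Omega(\beta)^2$. If $F$ is convex and $\Omega$ is a multiple of $\|\cdot\|_q$ with $1<q\le2$, strong convexity (Ball et al., 1994) then bounds the coefficient error, as in LOCO: $(q-1)\,\Omega(\hat\beta-\beta^{\rm opt})^2$ is at most $3\varepsilon$ times the optimal value.

The converse holds for each penalty individually.

**Theorem 2.** *Let $\Omega$ be any symmetric norm, let $p$ be even and $K=2$, and let $\alpha\ge1$. Suppose $\nu:=n/(C\alpha^4L^3)\ge1$.*

*(a) For some $X$, every $n\times p$ matrix $\tilde X$ that satisfies (4), and whose columns are multiples of columns of $X$, uses at least $c\min\{p,D_\Omega(\nu)\}$ different columns of $X$.*

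*(b) For some squared error loss, every $\alpha$-accurate one-round protocol needs messages of at least $c\min\{p,D_\Omega(\nu)\}$ bits.*

*(c) For every $\nu$-admissible $(s,m)$ there is a squared error loss for which every deterministic $\alpha$-accurate one-round protocol needs at least $c\,n\min\{m,D(\nu;s,m)\}$ bits.*

Part (a) matches Theorem 1 up to a polylogarithmic change in $n$. Parts (b) and (c) allow arbitrary messages. The obstruction also persists over several rounds.

**Theorem 3.** *Let $\Omega,p,K,\alpha$ be as in Theorem 2, let $R\ge1$, and suppose $\nu:=n/(C\alpha^4R^9L)\ge1$. For every $\nu$-admissible $(s,m)$ there is a squared error loss for which every $\alpha$-accurate $R$-round protocol needs at least $c\,m/(sR^2)-CRL$ bits.*

The hard designs in both theorems have entries of $O(\log(\alpha p))$ bits. Together with Theorem 1, they settle which penalties can be distributed.

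**Corollary 4.** *For a family of symmetric norms, one for each even $p$, the following are equivalent.*

1. *There is a constant $A$ with $m/s\le\big(L\,\varphi(m)/\varphi(s)\big)^A$ for all $p$ and all $s\le m\le p$.*
2. *For every loss, every $K$ and every $\varepsilon\in(0,1]$, one round with $(nL/\varepsilon)^{O(1)}$ columns per worker is $(1+\varepsilon)$-accurate.*
3. *For squared error losses, two workers and $O(L)$-bit entries, some protocol with $L^{O(1)}$ rounds and $(nL)^{O(1)}$ bits is $2$-accurate.*

Theorem 1 rests on a property of Step 1 that involves no norm. Let

$$\psi(y)=\min\{1,y^2\}\,\mathbf 1\{y^2>1/(6n)\}.$$

**Theorem 5.** *Let $J\ge1$ and $\delta\in(0,1/2]$ be arbitrary, and let $\gamma=2^{11}L^4/(J\delta^3)$. With probability at least $1-p^{-2}$, the following holds for all $u\in\mathbb R^n$ and $t>0$. If $z=X_k^\top u$ and $\tilde z=\tilde X_k^\top u$, then for both orderings $(y,y')$ of the pair $z,\tilde z$,*

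$$N_{y'}\big((1+\delta)t\big)\le(1+\delta)\Big[N_y(t)+\gamma\sum_j\psi(\tilde z_j/t)\Big].\tag{5}$$

Reading the columns as observations gives a consequence for robust regression.

**Corollary 6.** *Let $q\ge2$, $\varepsilon\in(0,1]$ and $K=1$. For a suitable $J$, Step 1 gives a matrix $\tilde X$ with at most $C_q\,n^{q/2}L^6\varepsilon^{-4}$ distinct columns such that, with probability at least $1-p^{-2}$, the sums $\sum_jf(|x_j^\top u|)$ and $\sum_jf(|\tilde x_j^\top u|)$ agree within a factor $1+\varepsilon$. This holds simultaneously for all $u$ and all nondecreasing $f$ with $f(0)=0$ and $f(at)\le a^qf(t)$ for $a\ge1$.*

For general losses with $q>2$, this saves a factor $n$ over Musco et al. (2022). For $q=2$ it needs no lower growth condition, so one sample of nearly linear size serves the Huber, Tukey and counting losses.

## 6 Examples

The table evaluates Definition 1, up to constants that may depend on $q$ or $a$. We take $1\le\kappa\le p$ and $n\ge C\log p$, and $|\beta|_{(j)}$ is the $j$-th largest absolute entry.

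| Penalty | $\varphi(m)$ | $\min\{p,D_\Omega(n)\}$ |
|---|---|---|
| $\ell_q$, $2\le q\le\infty$ | $m^{1-1/q}$ | $n$ |
| $\ell_q$, $1<q<2$ | $m^{1-1/q}$ | $\min\{p,\,n^{q/(2q-2)}\}$ |
| $\sum_jj^{-a}\lvert\beta\rvert_{(j)}$, $0<a<1$ | $m^a$ | $\min\{p,\,n^{\max(1,1/(2a))}\}$ |
| Sparse plus dense, $\min_b\lVert b\rVert_1+\sqrt\kappa\lVert\beta-b\rVert_2$ | $\max\{1,\sqrt{m/\kappa}\}$ | $\min\{p,\,n\kappa\}$ |
| Elastic net, $\lVert\beta\rVert_1+\sqrt\kappa\lVert\beta\rVert_2$ | $\min\{1,\sqrt{m/\kappa}\}$ | $\min\{p,\,np/\kappa\}$ |
| SLOPE, weights $\sqrt{\log(2p/j)}$ | $1/\sqrt{\log(2p/m)}$ | $p$ |
| Lasso | $1$ | $p$ |

In each row, the last entry is attained up to constants by a pair whose $m$ is at least of the same order. Theorem 2(c) then supplies the extra factor $n$. For these penalties Algorithm 1 is therefore optimal in bits, up to polylogarithmic factors, among all deterministic one-round protocols.

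## 7 Discussion

The principle behind LOCO extends to exactly those symmetric penalties that satisfy the growth condition of Corollary 4. One summary is nearly optimal for all of them, so the penalty can be chosen after communication has ended.

Three gaps remain. The powers of $L$ and $1/\varepsilon$ are not optimized. For arbitrary randomized protocols, our bounds in bits differ by a factor of about $n$, the length of one column. Finally, the lower bounds concern worst-case designs and two workers, and statistical assumptions may allow shorter messages.

---

# Supplementary Information

## SI.1 Proofs of main results

**Proof roadmap.** Each spanner encodes the inner products of $u$ with all the remaining columns. If the spanners have few large inner products with $u$, then the set of remaining columns with large inner products has a short description. Random halving preserves the sizes of all such sets, which gives Theorem 5. Integrating over the threshold and applying duality gives Theorem 1. The lower bounds hide vectors that one worker can represent cheaply, and let the other worker test for them.

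### SI.1.1 The summary

**Lemma 7.** *Every finite family in $\mathbb R^n$ has a spanner.*

*Proof.* We follow the local search argument of Bhaskara et al. (2023). Work in the span of the family, of dimension $d$. The claim is trivial if $d=0$ or if there are at most $3d$ members.

Otherwise start from $3d$ members $S$ with $M=X_SX_S^\top$ invertible. Exchange single members while this increases $\det M$ by a factor above $4/3$. At termination, let $x$ be a member outside $S$ and put $M'=M+xx^\top$. Then

$$(2d+1)\det M'=\sum_{y\in S\cup\{x\}}(1-y^\top M'^{-1}y)\det M'=\sum_{y\in S\cup\{x\}}\det(M'-yy^\top)\le\tfrac43(3d+1)\det M .$$

Hence $1+x^\top M^{-1}x=\det M'/\det M\le2$. Take $c=X_S^\top M^{-1}x$. ∎

Fix a level of Step 1, with spanners $S_1,\dots,S_J$ and remaining set $G$. Define

$$Q(u)=\min_{1\le h\le J}\ \sum_{j\in S_h}\min\{1,(x_j^\top u)^2\}.$$

**Lemma 8 (Counting level sets).** *Let $\eta\in(0,1)$ and let $a\ge1$ be an integer. There is a family $\mathcal F_a$ of at most $\exp(8aL/\eta^2)$ subsets of $G$ such that every $u$ with $Q(u)\le a$ has some $E\in\mathcal F_a$ with*

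$$\{j\in G:|x_j^\top u|>1+\eta\}\subseteq E\subseteq\{j\in G:|x_j^\top u|>1-\eta\}.$$

*If $Q(u)<1$, then $|x_j^\top u|<1$ for all $j\in G$.*

*Proof.* For each spanner $S$, fix representations $x_j=X_Sc_j$ with $\|c_j\|_2\le1$ for $j\in G$. Let $S$ attain the minimum in $Q(u)$. If $Q(u)<1$, then $\|X_S^\top u\|_2<1$, which gives the last claim.

In general write $X_S^\top u=v+w$, where $v$ keeps the entries of absolute value above one. Then $v$ has at most $a$ nonzero entries, $\|w\|_2^2\le a$, and $x_j^\top u=c_j^\top(v+w)$.

Start with $\tilde w=0$. While some $j\in G$ has $|c_j^\top(w-\tilde w)|>\eta$, add $\pm\eta c_j$ to $\tilde w$, with the sign of this inner product. Each step lowers $\|w-\tilde w\|_2^2$ by at least $\eta^2$, so there are at most $a/\eta^2$ steps. At termination,

$$E=\{j\in G:|c_j^\top(v+\tilde w)|>1\}$$

satisfies both inclusions.

It remains to count these sets. The spanners are disjoint, so there are at most $p+1$ choices of $S$. There are at most $(p+1)^a$ supports of $v$ and at most $(2p+1)^{a/\eta^2}$ vectors $\tilde w$. Given these, $E$ is determined by which of $2|G|$ affine functions of $v$ are positive. By Lemma 14 there are at most $(2p+1)^a$ possibilities. The product is at most $(2p+1)^{4a/\eta^2}\le\exp(8aL/\eta^2)$. ∎

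**Proof of Theorem 5.** Put $\eta=\delta/(4L)$. Fix a level $i<L$ and condition on the earlier coins.

*Halving preserves the sets of Lemma 8.* For $E\subseteq G_i$, the quantity $2|E\cap A_{i+1}|-|E|$ is a sum of at most $|E|$ independent signs. By Hoeffding's inequality, its absolute value exceeds $\sqrt{2|E|h}$ with probability at most $2e^{-h}$. Take $h=16aL/\eta^2$ and use $\sqrt{2|E|h}\le\eta|E|+h/(2\eta)$. Outside an event of probability at most $\sum_{a\ge1}2e^{-8aL/\eta^2}\le p^{-3}$,

$$\big|\,2|E\cap A_{i+1}|-|E|\,\big|\le\eta|E|+8aL/\eta^3\qquad\text{for all }a\ge1,\ E\in\mathcal F_a.\tag{6}$$

Thus (6) holds at all levels with probability at least $1-p^{-2}$. We work on this event.

*One level.* Fix $u$. Consider the matrix formed by the columns removed before level $i$, with their multiplicities, and $2^i$ copies of each column of $A_i$. Let $N_i(t)$ count its columns with $|x^\top u|>t$. Then $N_0=N_z$ and $N_L=N_{\tilde z}$. Let $\Psi_i(t)$ be the sum of $\psi(x_j^\top u/t)$ over the $J$ spanners of level $i$. We claim that, for both orderings $(i',i'')$ of $i$ and $i+1$,

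$$N_{i'}\big((1+\eta)t\big)\le\frac1{1-\eta}\Big[N_{i''}\big((1-\eta)t\big)+\frac{32L}{J\eta^3}\,2^i\Psi_i(t)\Big].\tag{7}$$

The columns removed up to and including level $i$ are common to both matrices. So it suffices to compare $G_i$, with multiplicity $2^i$, and $A_{i+1}$, with multiplicity $2^{i+1}$.

Let $Q=Q(u/t)$. If $Q<1$, Lemma 8 shows that neither set contributes to the left side. If $Q\ge1$, put $a=\lceil Q\rceil\le2Q$. Within one spanner, the terms discarded by the indicator in $\psi$ sum to at most $3n/(6n)=1/2$. Each spanner therefore contributes at least $Q/2$ to $\Psi_i(t)$, and so $a\le4\Psi_i(t)/J$. Apply (6) to the set $E$ that Lemma 8 gives for $u/t$. Since $1+\eta\le1/(1-\eta)$, both cases of (7) follow.

*All levels.* Let $\rho=(1+\eta)/(1-\eta)$. Chain (7) through the $L$ levels, in either direction, along the thresholds $t,\rho t,\dots,\rho^Lt$. We have

$$(1-\eta)^{-L}\le\rho^L\le e^{3\delta/4}\le1+\delta .$$

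Each $\Psi_i$ is nonincreasing and is evaluated at a point above $t$. Finally $\sum_i2^i\Psi_i(t)\le\sum_j\psi(\tilde z_j/t)$ and $32L/(J\eta^3)=\gamma$. This proves (5). ∎

Since $\psi(y)\le\sum_{l=1}^{l_0}4^{1-l}\mathbf 1\{|y|>2^{-l}\}$, inequality (5) implies

$$N_{y'}\big((1+\delta)t\big)\le(1+\delta)\Big[N_y(t)+\sum_{l=1}^{l_0}\theta_l\,N_{\tilde z}(2^{-l}t)\Big].\tag{8}$$

By right continuity, (8) also holds at $t=0$. We note that $4^{l_0}\le24n$ and $l_0\le2L$.

**Proof of Corollary 6.** Write $\Phi(z)=\sum_jf(|z_j|)$. The growth condition makes $f$ continuous on $(0,\infty)$. Hence each set $\{f>v\}$ has the form $(t_v,\infty)$ with $t_v\in[0,\infty]$, and $\Phi(z)=\int_0^\infty N_z(t_v)\,dv$. Integrating (8) and using the growth condition gives

$$\Phi(y')\le(1+\delta)^{q+1}\Big[\Phi(y)+\Phi(\tilde z)\sum_l\theta_l2^{ql}\Big],\qquad\sum_l\theta_l2^{ql}\le8\gamma L(24n)^{q/2-1}.$$

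Take $\delta=c_q\varepsilon$ and $J=\lceil C'_qn^{q/2-1}L^5\varepsilon^{-4}\rceil$, so that the last bound is at most $\delta$. For small $c_q$, the two orderings give the claim. The summary has at most $8nLJ$ distinct columns. ∎

### SI.1.2 The lifting

For a profile $H$, define

$$I_H(z)=\int_0^\infty H(N_z(t))\,dt=\sum_j\big(H(j)-H(j-1)\big)|z|_{(j)}.$$

The rearrangement inequality gives

$$b^\top z\le I_{P_b}(z)=\sum_j|b|_{(j)}|z|_{(j)}\le\Omega(b)\,\Omega_*(z).\tag{9}$$

The compact convex set $\mathcal C(H)=\{b\in\mathbb R^\tau:P_b(j)\le H(j)\text{ for }1\le j\le\tau\}$ has support function $I_H$. The upper bound follows from (9). It is attained by placing the increments of $H$ on the sorted coordinates of $z$, with matching signs.

**Lemma 9 (Exchange).** *Assume (8), and let $(Z,Z')$ be either ordering of $X_k,\tilde X_k$. For every $b$ there are $b',b''$ satisfying (3) with $Z'b=Zb'+\tilde X_kb''$.*

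*Proof.* A profile is subadditive and satisfies $H((1+\delta)v)\le(1+\delta)H(v)$. Apply $H=P_b$ to (8) and integrate over $t$. For every $u$ this gives

$$u^\top Z'b\le I_H(Z'^\top u)\le(1+\delta)^2\big[I_H(Z^\top u)+I_{TH}(\tilde X_k^\top u)\big].$$

The right side is the support function of the compact convex set $(1+\delta)^2[Z\,\mathcal C(H)+\tilde X_k\,\mathcal C(TH)]$. Hence $Z'b$ belongs to that set. ∎

**Lemma 10 (The remainder is small).** *Let $\nu=2^{22}nL^9\delta^{-5}$ and $\tau_{subs}\ge D_\Omega(\nu)$. Then $I_{TP_\beta}(z)\le\delta\,\Omega(\beta)\,\Omega_*(z)$ for all $\beta,z\in\mathbb R^p$.*

*Proof.* Put $r=D_\Omega(\nu)/\nu\ge1$ and $\zeta=\delta/(4L^2)$. By (2), $J\ge\tau_{subs}/(16nL)\ge2^{18}L^8r\delta^{-5}$. Hence $8r\gamma\le\zeta^2$. Also $24n/\nu\le\zeta^2$. We first show that

$$2^lP_\beta(\theta_lm)\le\zeta\,\Omega(\beta)\,\varphi(m)\qquad(1\le l\le l_0,\ 1\le m\le p).\tag{10}$$

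Let $v=\theta_lm$ and $s=\lceil v\rceil\le m$. Then $P_\beta(v)\le\min(1,v)\,\Omega(\beta)\varphi(s)$, and $\min(1,v)^2s\le2v$. There are two cases.

- If $(s,m)$ is not $\nu$-admissible, then $4^l\varphi(s)^2\le24n\,\varphi(m)^2/\nu\le\zeta^2\varphi(m)^2$.
- If it is admissible, then $\varphi(s)^2\le r(s/m)\varphi(m)^2$. So $4^l\min(1,v)^2\varphi(s)^2\le8r\gamma\,\varphi(m)^2\le\zeta^2\varphi(m)^2$.

This proves (10). Summing over $l$ gives

$$I_{TP_\beta}(z)\le2L\zeta\,\Omega(\beta)\int_0^\infty\varphi(N_z(t))\,dt.$$

The integrand is at most $\min\{p\varphi(1),\Omega_*(z)/t\}$, and it vanishes for $t\ge\Omega_*(z)/\varphi(1)$. The integral is therefore at most $(1+\ln p)\Omega_*(z)\le2L\,\Omega_*(z)$. ∎

**Proof of Theorem 1.** With probability at least $1-1/p$, inequality (8) holds for all workers. This event does not involve $F$ or $\Omega$. We take $C=2^{22}10^5$, so that Lemma 10 applies.

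Let $\beta\in\mathbb R^p$. Apply Lemma 9 to each block, and concatenate the results into $\beta'$ and $\beta''$. The definition of $P_\beta$ gives $\sum_kP_{\beta_k}(v_k)\le P_\beta(\sum_kv_k)$ for real $v_k\ge0$. If $j_k$ of the $j$ largest absolute entries of $\beta''$ lie in block $k$, then

$$P_{\beta''}(j)=\sum_kP_{\beta''_k}(j_k)\le(1+\delta)^2\sum_l2^l\sum_kP_{\beta_k}(\theta_lj_k)\le(1+\delta)^2(TP_\beta)(j).$$

In the same way $P_{\beta'}(j)\le(1+\delta)^2P_\beta(j)$. By (9), Lemma 10 and duality,

$$\Omega(\beta')\le(1+\delta)^2\,\Omega(\beta),\qquad\Omega(\beta'')\le\delta(1+\delta)^2\,\Omega(\beta).\tag{11}$$

These bounds hold whichever solutions of (3) the workers pick, so no coordination is needed.

First take $Z'=X_k$. Then $X\beta=\tilde X(\beta'+\beta'')$, with $\Omega(\beta'+\beta'')\le\alpha_1\Omega(\beta)$ and $\alpha_1=(1+\delta)^3$. The optimal value in Step 2 is thus at most $\alpha_1\min\mathcal L$.

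Now take $Z'=\tilde X_k$. This shows that Step 3 is feasible. By (11) its remainders tend to zero geometrically, so

$$X\hat\beta=\tilde X\tilde\beta,\qquad\Omega(\hat\beta)\le\alpha_2\,\Omega(\tilde\beta),\qquad\alpha_2=\frac{(1+\delta)^2}{1-\delta(1+\delta)^2}.$$

Therefore $\mathcal L(\hat\beta)\le\alpha_1\alpha_2\min\mathcal L$. For $\delta\le1/10$ we have $\alpha_1\alpha_2\le1+10\delta=1+\varepsilon$.

Both conversions apply to arbitrary vectors. Hence $XB\subseteq\alpha_1\tilde XB$ and $\tilde XB\subseteq\alpha_2XB$ for the unit ball $B$ of $\Omega$. Taking support functions gives (4). ∎

### SI.1.3 Lower bounds

Below, $C_1,C_2,\dots$ are absolute constants, and the constant $C$ in Theorems 2 and 3 is chosen large relative to them. We call an output *valid* if $\mathcal L(\hat\beta)\le\alpha\min\mathcal L$.

**The hard design.** Fix a $\nu$-admissible pair $(s,m)$. We may assume $m\le p/2$. Otherwise replace the pair by $(\min\{s,p/2\},p/2)$, which is admissible and loses at most a factor two in both $m$ and $D(\nu;s,m)$. Put

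$$\Gamma=\frac n{4\nu}=\frac{C\alpha^4L^3}4,\qquad\Lambda=\frac{\varphi(m)^2}{\varphi(s)^2},\qquad\omega=\frac2{\varphi(s)}.$$

Let $g$ be the largest power of two not exceeding $\min\{s,\nu/\Lambda\}$. Let $d=\lceil\Gamma g\Lambda\rceil\le n/2$. Among the first $n-1$ rows, form $\lfloor(n-1)/d\rfloor\ge\nu/(2g\Lambda)$ disjoint *bands* of $d$ rows.

A *group* consists of $g$ independent uniform sign vectors $\xi_1,\dots,\xi_g$ supported on one band. We call them *hidden*. The group contributes the vectors $a_i=\sum_hH_{ih}\xi_h$ for $i\le g$, where $H$ is a $g\times g$ Hadamard matrix. Each $a_i$ appears $\lfloor s/g\rfloor$ times as a column of $X_1$. A group thus occupies $s'\in(s/2,s]$ columns.

Place as many independent groups as possible, with at most $\lfloor m/s\rfloor$ per band and $\lfloor p/(2s)\rfloor$ in total. All other columns are zero. Each band then meets at most $m$ columns, and the number of hidden vectors is

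$$M\ge g\min\Big\{\frac{\nu}{2g\Lambda}\cdot\frac m{2s},\ \frac p{4s}\Big\}\ge\frac14\min\Big\{\frac p2,\ D(\nu;s,m)\Big\}.\tag{12}$$

Within a band, $a_i^\top a_{i'}$ is a sum of $d$ independent subexponential terms of scale $g$ and mean $g\mathbf 1\{i=i'\}$. By Bernstein's inequality, with probability at least $0.99$,

$$\big|a_i^\top a_{i'}-gd\,\mathbf 1\{i=i'\}\big|\le C_1g\sqrt{dL}\le gd/2\quad\text{for all }i,i'\text{ in a common band.}\tag{13}$$

Let $\sigma$ have independent signs, or independent standard Gaussian entries, on one band. Under (13), the bound for a maximum of subgaussian variables gives

$$\mathbb E_\sigma\,\Omega_*(X_1^\top\sigma)\le\varphi(m)\,\mathbb E_\sigma\max_i|a_i^\top\sigma|\le3\varphi(m)\sqrt{gdL}.\tag{14}$$

**The test.** Let $Y=e_n$ and $F(\mu)=256\alpha^2\omega\|Y-\mu\|_2^2$. Worker 2 receives a sign vector $\xi$ on one band. Its only nonzero columns are $B_1(Y-\xi)$ and $B_2Y$, where $B_1,B_2$ are powers of two with

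$$\Omega(e_1)/B_1\in(\omega/2,\omega],\qquad\Omega(e_1)/B_2\in[8\alpha\omega,16\alpha\omega).$$

Its output contributes $y_1(Y-\xi)+y_2Y$ to the fit. We say it *accepts* if $|y_2|\le1/4$.

**Lemma 11.** *If $\xi$ is hidden, every valid output accepts.*

*Proof.* Since $\xi_h=g^{-1}\sum_iH_{ih}a_i$, we have $\xi=X_1b$ for a vector $b$ with $s'$ entries $\pm1/s'$. So $\Omega(b)=1/\varphi(s')\le\omega$. Writing $Y=\xi+(Y-\xi)$ gives $\min\mathcal L\le2\omega$. A valid output therefore has $8\alpha\omega|y_2|\le\Omega(\hat\beta)\le2\alpha\omega$. ∎

**Lemma 12.** *Under (13), each band has at most $2^{d/2}$ sign vectors $\xi$ for which some valid output accepts. This holds for any band size $d\ge\Gamma g\Lambda$.*

*Proof.* The column $B_2Y$ gives $\min\mathcal L\le16\alpha\omega$. A valid output thus has $\Omega(\hat\beta)\le16\alpha^2\omega$ and residual norm at most $1/4$. If it accepts, the last row forces $y_1\ge1/2$. Restricting to the band, $\xi$ lies in

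$$\mathcal K=\big\{(X_1b)_{\rm band}+e:\ \Omega(b)\le32\alpha^2\omega,\ \|e\|_2\le1/2\big\}.$$

For random signs $\sigma$, (14) gives

$$\mathbb E\sup_{x\in\mathcal K}\sigma^\top x\le192\alpha^2\sqrt{\Lambda gdL}+\sqrt d/2<d/10 .$$

Suppose $\mathcal K$ contains more than $2^{d/2}\ge\sum_{i\le d/10}\binom di$ sign vectors. By Lemma 13 they shatter a set of more than $d/10$ coordinates. Jensen's inequality over the other coordinates then makes the expectation exceed $d/10$, a contradiction. ∎

**Proof of Theorem 2.** For (a) and (b), take a pair attaining $D_\Omega(\nu)$.

(a) Fix $X_1$ satisfying (13) and let $X=[X_1,0]$. Suppose $\tilde X$ satisfies (4) and uses fewer than $M/2$ of the vectors $a_i$. Then some group has a set $U$ of more than $g/2$ unused vectors.

Let $w\in\mathbb R^p$ list the absolute multipliers of those columns of $\tilde X$ that come from this group's band, with zeros elsewhere. For Gaussian $\sigma$ on the band, Jensen's inequality and (13) give

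$$\mathbb E\,\Omega_*(\tilde X^\top\sigma)\ge\Omega_*\big(\mathbb E|\tilde X^\top\sigma|\big)\ge\sqrt{gd/\pi}\ \Omega_*(w).$$

With (4) and (14), this yields $\Omega_*(w)\le6\alpha\sqrt L\,\varphi(m)$.

By (13), Hoeffding's inequality and a union bound, there are signs $\sigma_i$, $i\in U$, such that for all $i'$ in the band,

$$\Big|\sum_{i\in U\setminus\{i'\}}\sigma_i\,a_i^\top a_{i'}\Big|\le C_2\,gL\sqrt{gd}\le\frac{C_2\,gdL}{\sqrt{\Gamma\Lambda}}\le\frac{gd}4 .$$

Put $u=\sum_{i\in U}\sigma_ia_i$. The vectors in $U$ occupy more than $s/4$ columns of $X$ and have $|a_i^\top u|\ge gd/4$. Hence $\Omega_*(X^\top u)\ge gd\,\varphi(s)/16$. None of them occurs in $\tilde X$, so

$$\Omega_*(\tilde X^\top u)\le\frac{C_2\,gdL}{\sqrt{\Gamma\Lambda}}\,\Omega_*(w)\le\frac{12C_2}{\alpha\sqrt C}\,gd\,\varphi(s).$$

For large $C$ this contradicts (4). The claim follows from (12).

(b) For each of the $M$ hidden positions $h$, draw two public independent sign vectors $\xi_h^0,\xi_h^1$. Worker 1 receives uniform bits $\chi_1,\dots,\chi_M$ and builds $X_1$ from the vectors $\xi_h^{\chi_h}$. Its message does not depend on the other block.

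To guess $\chi_h$ from this message, simulate worker 2 with $\xi=\xi^1_h$. If $\chi_h=1$, it accepts with probability at least $2/3$ by Lemma 11. If $\chi_h=0$, then $\xi$ is independent of $X_1$. By Lemma 12 it then accepts with probability at most $1/3+0.01+2^{-d/2}\le0.4$.

Each bit can thus be guessed with error at most $0.4$. By Fano's inequality and the independence of the bits, the message has at least $M/35$ bits.

(c) Use a single band of $d=n-1$ rows with $\lfloor m/s\rfloor$ groups. Then $M\ge\frac14\min\{m,D(\nu;s,m)\}$, and (13), (14) and both lemmas still apply.

A message of worker 1 determines the set of vectors $\xi$ that worker 2 accepts. If some $X_1$ satisfying (13) produces this message, the set has at most $2^{d/2}$ elements. By Lemma 11 it contains all hidden vectors of every $X_1$ that produces the message. Each such message therefore has probability at most $2^{-dM/2}$. Together they have probability at least $0.99$, so there are at least $0.99\cdot2^{dM/2}$ messages. ∎

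**Proof of Theorem 3.** Put $h=R+3$, $M=\lfloor m/(2(h+2)s)\rfloor$ and $d=\lfloor n/(h+1)\rfloor$. The claim is trivial if $M<2$. We reduce from the $h$-step problem of Lemma 15, with maps $f_t$ and pointers $z_t$.

*Construction.* By Hoeffding's inequality there are $M$ sign vectors in $\mathbb R^d$ with pairwise inner products at most $\rho d$ in absolute value, where $\rho=C_3\sqrt{L/d}$. Form bands $0,\dots,h$ of $d$ rows, and let $v_{t,i}$ be the $i$-th vector placed on band $t$.

The worker who knows $f_t$ holds $s$ copies of $v_{t-1,i}-v_{t,f_t(i)}$ for every $i$. Worker 2 also holds $s$ copies of $v_{h,i}$ for every odd $i$. Call these the *link columns*. There are fewer than $m/2$ of them.

Put $Y=v_{0,1}$, $\omega=(h+1)/\varphi(s)$ and $F(\mu)=128\alpha^2\omega\|Y-\mu\|_2^2$. Give worker 2 one more column $BY$, where $B$ is a power of two with $\Omega(e_1)/B\in[4\alpha\omega,8\alpha\omega)$. All other columns are zero. If the column $BY$ contributes $yY$ to the fit, worker 2 accepts when $|y|\le1/4$.

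*Odd endpoint.* If $z_h$ is odd, the link columns along the path sum to $Y$. Then $\min\mathcal L\le\omega$, and every valid output accepts.

*Even endpoint.* Let $W$ be the set of pairs $(t,i)$ whose forward path ends at $z_h$. To bound its size, expose the true path first. Then expose the path from some $(t,i)$ with $i\notin\{z_0,\dots,z_h\}$. Each step is uniform until it meets a value already seen, which happens with probability at most $h(2h+1)/M$. Hence $\mathbb E|W|\le8h^3$, and $|W|\le80h^3$ with probability at least $0.9$.

On this event, put $u=d^{-1}\sum_{(t,i)\in W}v_{t,i}$. Then $\|u\|_2\le1$, and $u^\top v_{t,i}$ is within $|W|\rho\le1/3$ of $\mathbf 1\{(t,i)\in W\}$. The two ends of a link are both in $W$ or both outside it. So if $z_h$ is even, every link column $x$ has $|u^\top x|\le2|W|\rho$.

A valid output has $\Omega(\hat\beta)\le8\alpha^2\omega$ and residual norm at most $1/4$. If it accepted, we would have

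$$\tfrac12\le(1-y)\,u^\top Y\le\tfrac14+16\alpha^2\omega\,|W|\rho\,\varphi(m)\le\tfrac14+C_4\,\alpha^2h^4\sqrt{\nu L/d}.$$

This is false for large $C$, so every valid output rejects.

*Conclusion.* A majority vote over a constant number of parallel runs gives the parity of $z_h$ with total error at most $1/3$. The $R$ simultaneous rounds can be simulated by $R+1$ alternating messages, and one more message announces the answer. Lemma 15 now gives the bound. ∎

**Proof of Corollary 4.** Condition 1 gives $D_\Omega(\nu)\le\nu(L\sqrt\nu)^A$, so Theorem 1 gives condition 2. Condition 2 implies condition 3.

Assume condition 3, with $R=L^{O(1)}$ rounds. Given $s\le m$, let $n=\lceil16CR^9L\,\varphi(m)^2/\varphi(s)^2\rceil$. If $n>p$, then $m/s<n$. Otherwise Theorem 3 gives $m/s\le(nL)^{O(1)}$. Since $L\ge2$ and $\varphi(m)\ge\varphi(s)$, both cases give condition 1. ∎

## SI.2 Supporting results

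**Lemma 13 (Sauer, 1972).** *A subset of $\{\pm1\}^d$ that shatters no set of more than $a$ coordinates has at most $\sum_{i\le a}\binom di\le(d+1)^a$ elements.*

**Lemma 14 (Wenocur and Dudley, 1981).** *Let $f_1,\dots,f_d$ be affine functions on $\mathbb R^a$. The sets $\{i:f_i(v)>0\}$, for $v\in\mathbb R^a$, shatter no set of more than $a$ indices. By Lemma 13 there are at most $(d+1)^a$ of them.*

**Lemma 15 (Yehudayoff, 2020).** *Two players hold independent uniformly random maps from $\{1,\dots,M\}$ to itself. Let $f_t$ be the first player's map for odd $t$ and the second player's map for even $t$. Put $z_0=1$ and $z_t=f_t(z_{t-1})$. Any protocol with $h-1$ alternating messages that computes the parity of $z_h$ with error at most $1/3$ needs at least $cM/h-Ch\log M$ bits.*
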